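# EXACT RATES OF WELLPOSEDNESS FOR QUADRATIC MINIMIZATION ON AN INTERSECTION OF ELLIPSOIDS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider least squares on an intersection of finitely many centred ellipsoids in Hilbert space, assuming that the objective is not constant and that the operators have closed joint range. The largest distance from an ε-optimal point to the solution set then has order ε, ε^{1/2} or ψ(ε)^{1/4}, with ψ concave and nondecreasing. All these orders occur with two ellipsoids. Those of the third kind occur already in terminal control of a planar system with smooth coefficients and L₂ bounds on control and state. For this control problem we find all exponents that are possible with analytic coefficients. For constant coefficients we prove a rank criterion for wellposedness for all data.

**Keywords:** Quadratic functional, Tikhonov wellposedness, error bound, singular control.

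## 1. INTRODUCTION

Let $H,F,G_1,\dots,G_m$ be real Hilbert spaces, and let $A:H\to F$, $A\ne0$, and $B_i:H\to G_i$ be bounded linear operators. Given $f\in F$ and $r_i>0$, consider the problem

$$J(u)=\|Au-f\|^2\to\inf,\qquad u\in U=\{u\in H:\|B_iu\|\le r_i,\ i=1,\dots,m\}.\tag{1}$$

Let $J_*$ be its value and $U_*$ its solution set. When $U_*\neq\varnothing$, the *modulus of wellposedness* is

$$\omega(\varepsilon)=\sup\{d(u,U_*):u\in U,\ J(u)\le J_*+\varepsilon\}.$$

The problem is wellposed in the sense of Tikhonov exactly when $U_*\ne\varnothing$ and $\omega(\varepsilon)\to0$ as $\varepsilon\to0$. We ask which functions $\omega$ can occur, up to constant factors.

Our main example is the one with which Jaćimović and Krnić [1] motivate problem (1):

$$\begin{gathered}|x(T)-z|^2\to\inf,\qquad \|u\|_{L_2}\le r_1,\quad\|x\|_{L_2}\le r_2,\\ x'=M(t)x+D(t)u,\quad t\in(0,T),\qquad x(0)=0\in\mathbb R^n.\end{gathered}\tag{2}$$

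The matrices $M$ and $D$ are bounded and measurable, and $D$ is not zero almost everywhere.

One ellipsoid and a polyhedron were treated in [2]. For two ellipsoids, with $B=B_1$ and $C=B_2$, it is proved in [1] that solutions exist if

$$R(A),\quad B(\operatorname{Ker}A),\quad C(\operatorname{Ker}A\cap\operatorname{Ker}B)\quad\text{are closed}.\tag{3}$$

By Theorem 3 of [1], the problem is wellposed if in addition

$$U_*\subseteq\Gamma_1=\{u:\|Bu\|=r_1\}.\tag{4}$$

That proof uses weak compactness and gives no rate. We determine how far it can be made quantitative.

- Under (3) and (4), the possible orders of $\omega$ are exactly $\varepsilon$, $\varepsilon^{1/2}$ and $\psi(\varepsilon)^{1/4}$, where $\psi$ is positive, concave and nondecreasing with $\psi(0+)=0$. Thus convergence can be arbitrarily slow, but no order lies strictly between $\varepsilon^{1/2}$ and $\varepsilon^{1/4}$. This gap holds for any number of ellipsoids if the joint range is closed (Theorem 1), and it can fail otherwise (Example 1).
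- Each of the orders $\psi^{1/4}$ occurs in (2) with $n=2$, a scalar control and $C^\infty$ coefficients (Theorem 3).
- With analytic coefficients, a wellposed problem (2) has a modulus of exact order $\varepsilon^\kappa$. The exponents that occur form the set
$$\mathcal E=\Big\{\frac12,\frac14,\frac18\Big\}\cup\Big\{\frac a{2b},\ \frac a{4b}:\ a,b\text{ odd},\ 0<2a<b\Big\}\tag{5}$$
(Theorem 4). For instance, $1/6$ and $1/10$ occur, while $1/5$ and $1/16$ do not.
- With constant coefficients, only $1/2$, $1/4$ and $1/8$ occur. Problem (2) is then wellposed for all $z,r_1,r_2$ if and only if $\operatorname{rank}[D,MD,M^2D]=\operatorname{rank}[D,MD]$ (Theorem 5).

The closest quantitative results known to us are error bounds for convex quadratic inequalities. In finite dimensions, Wang and Pang [3] proved a bound with an exponent of the form $2^{-s}$, and Bartelt and Li [4] showed that the exact order has this form for elliptic inequalities. Ngai and Théra [5] gave a version of [3] for Banach spaces. Our results show that (3) and (4) imply no Hölder bound, and that exact exponents need not be powers of $1/2$.

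Slow rates and a square-root barrier are familiar in regularization theory, where $R(A)$ is not closed [6], [7]. In our control examples with slow rates, $A$ has rank two. We borrow three devices: approximate source conditions [7], the discretization of concave functions used in interpolation theory [8], and repeated differentiation of the switching function along a singular arc [9].

The data are exact throughout. For Hölder estimates under perturbation of the data in finite-dimensional least squares on a ball, see [10].

## 2. AUXILIARY RESULTS

We write $\varphi\lesssim\psi$ if $\varphi\le c\psi$ for all sufficiently small values of the argument, where $c$ may depend on the problem. We write $\varphi\asymp\psi$ if also $\psi\lesssim\varphi$. A point $u\in U$ is *ε-optimal* if $J(u)\le J_*+\varepsilon$.

Put $B_0=A$. In this section we assume that

$$\text{the operator }u\mapsto(B_0u,B_1u,\dots,B_mu)\text{ has closed range}.\tag{6}$$

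Equivalently, $d(w,N)\le c\sum_i\|B_iw\|$, where $N=\bigcap_i\operatorname{Ker}B_i$.

Condition (3) implies (6). Indeed, suppose $R(S_1)$ and $S_2(\operatorname{Ker}S_1)$ are closed, and let $w'$ be the projection of $w$ on $\operatorname{Ker}S_1$. Then

$$d(w,\operatorname{Ker}S_1\cap\operatorname{Ker}S_2)\le\|w-w'\|+c\|S_2w'\|\le c'(\|S_1w\|+\|S_2w\|).$$

So $(S_1,S_2)$ has closed range, and we apply this twice.

Replacing $H$ by $N^\perp$ does not change $\omega$, so we take $N=\{0\}$. The sets of ε-optimal points are then bounded, and $U_*\ne\varnothing$ by weak compactness. The optimality condition gives

$$\|A(u-u_*)\|^2\le J(u)-J_*\qquad(u\in U,\ u_*\in U_*).\tag{7}$$

Let $I$ be the set of $i\ge1$ such that $\|B_iu\|=r_i$ on all of $U_*$, and let $I_0=I\cup\{0\}$. By averaging solutions, fix $u_*\in U_*$ with $\|B_iu_*\|<r_i$ for all $i\notin I_0$. Put

$$L=\bigcap_{i\in I_0}\operatorname{Ker}B_i,\qquad X=L^\perp\neq\{0\}.$$

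By strict convexity of the squared norm, $B_iu$ is constant on $U_*$ for $i\in I_0$. Hence $U_*=(u_*+L)\cap U$.

Define $g_0(w)=J(u_*+w)-J_*$, and $g_i(w)=\|B_i(u_*+w)\|^2-r_i^2$ for $i\in I$. These convex functions are invariant under translation by $L$. They have the form

$$g_i(w)=\ell_i(w)+\|B_iw\|^2,\qquad i\in I_0,$$

with bounded linear functionals $\ell_i$. Finally, put

$$\Lambda(\varepsilon)=\{w\in X:\|w\|\le1,\ g_i(w)\le\varepsilon\text{ for all }i\in I_0\},$$

$$\rho(\varepsilon)=\sup_{w\in\Lambda(\varepsilon)}\|w\|,\qquad s_i(\varepsilon)=\sup_{w\in\Lambda(\varepsilon)}\big(\varepsilon-g_i(w)\big).$$

Thus $s_i$ is the largest slack of the $i$-th inequality. It is nondecreasing, and $\varepsilon\le s_i(\varepsilon)\lesssim1$.

**Lemma 1.** *We have $\omega\asymp\rho$ and $\omega(\varepsilon)\gtrsim\varepsilon$.*

**Proof:** Let $u$ be ε-optimal, $\varepsilon\le1$, and write $u-u_*=w+v$ with $w\in X$, $v\in L$. Both $\|w\|$ and $\|v\|$ are bounded by a constant $R\ge1$. By convexity $w/R\in\Lambda(\varepsilon)$, so $\|w\|\le R\rho(\varepsilon)$. For $i\notin I_0$ and $0\le\tau\le1$,

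$$\|B_i(u_*+(1-\tau)v)\|\le r_i+(1-\tau)\|B_i\|\,\|w\|-\tau(r_i-\|B_iu_*\|).$$

Take $\tau=\min(1,c\|w\|)$ with a large constant $c$. Then $u_*+(1-\tau)v\in U_*$, so $d(u,U_*)\le\|w\|+\tau R\lesssim\rho(\varepsilon)$.

Conversely, let $w\in\Lambda(\varepsilon)$, $c=\max r_i^{-2}$, and

$$u=(1+c\beta\varepsilon)^{-1}(u_*+\beta w).$$

We have $g_i(\beta w)\le\beta\varepsilon$ for $i\in I_0$, and the remaining constraints are strict at $u_*$. So $u\in U$ if the constant $\beta>0$ is small. Both $\|u-u_*-\beta w\|$ and $J(u)-J_*$ are at most $c'\beta\varepsilon$, with $c'$ independent of $\beta$. For small $\beta$ the point $u$ is therefore ε-optimal. Since $U_*\subseteq u_*+L$, we get $\omega(\varepsilon)\ge\beta\|w\|-c'\beta\varepsilon$. Hence $\rho\lesssim\omega+\varepsilon$.

Finally, $U$ has interior points, so it contains some $u_1\notin u_*+L$. The points $u_*+\beta\varepsilon(u_1-u_*)$, with $\beta$ small, show that $\omega\gtrsim\varepsilon$. ♦

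Call a set $K\subseteq I_0$ *determining* if there is a constant $c$ such that

$$\|w\|\le c\Big(\sum_{i\in K}\|B_iw\|+\sum_{i\in I_0}\max(\ell_i(w),0)\Big)\qquad(w\in X).$$

A superset of a determining set is determining.

**Lemma 2.** *If the empty set is determining, then $\omega(\varepsilon)\asymp\varepsilon$. Otherwise*

$$\omega(\varepsilon)^2\asymp\sigma(\varepsilon):=\min_{K\text{ determining}}\ \max_{i\in K}s_i(\varepsilon),\tag{8}$$

*where $\sigma=1$ if there is no determining set.*

**Proof:** If $w\in\Lambda(\varepsilon)$, then $w/2\in\Lambda(\varepsilon)$, and

$$\ell_i(w)\le\varepsilon,\qquad\|B_iw\|^2=2g_i(w)-4g_i(w/2)\le4s_i(\varepsilon).$$

Together with Lemma 1, this proves the first assertion and the upper bound in (8).

For the lower bound, fix $\varepsilon$. The set $K=\{i:s_i<\sigma\}$ is not determining. So there are unit vectors $e_k\in X$ with $B_ie_k\to0$ for $i\in K$ and $\limsup\ell_i(e_k)\le0$ for all $i\in I_0$.

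Put $t=\beta\sqrt\sigma$. Choose $\beta>0$, independent of $\varepsilon$, so that $t\le1$ and $\beta^2\|B_i\|^2\le1/2$ for all $i$. Then $\limsup g_i(te_k)$ is at most $0$ for $i\in K$, and at most $s_i/2$ for $i\notin K$. Fix $k$ such that

$$\varepsilon-g_i(te_k)\ge-s_i/2\qquad(i\in I_0).$$

For each $j\in I_0$ choose $w_j\in\Lambda(\varepsilon)$ with $\varepsilon-g_j(w_j)\ge s_j/2$. By convexity, the arithmetic mean of all the points $w_j$ and the point $te_k$ lies in $\Lambda(\varepsilon)$. So does the mean with $0$ in place of $te_k$. The distance between the two means is at least $t/(m+2)$. Hence $\rho\gtrsim\sqrt\sigma$. ♦

We next use Tucker's theorem [11]. For finitely many linear functionals $\ell_i$ on $X$, it provides numbers $\lambda_i\ge0$ and a vector $e\in X$ such that

$$\sum_i\lambda_i\ell_i=0,\qquad \ell_i(e)\le0,\qquad\lambda_i-\ell_i(e)>0\quad\text{for all }i.$$

Put $P=\{i\in I_0:\lambda_i>0\}$. Then $\ell_i(e)=0$ for $i\in P$, and $\ell_i(e)<0$ for $i\notin P$.

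**Lemma 3.** *If $i\in P$, then $s_i(\varepsilon)\asymp\varepsilon$. There are $\beta,\varepsilon_0\in(0,1)$ such that, for $i\in I_0\setminus P$,*

$$s_i(\theta^2\varepsilon)\ge\beta\theta\,s_i(\varepsilon)\qquad(0<\theta\le1,\ 0<\varepsilon\le\varepsilon_0).\tag{9}$$

**Proof:** Let $w\in\Lambda(\varepsilon)$. In the identity $\sum_{P}\lambda_i(\varepsilon-\ell_i(w))=\varepsilon\sum_P\lambda_i$, all terms are nonnegative. Therefore

$$|\ell_i(w)|\lesssim\varepsilon,\qquad\|B_iw\|^2\le\varepsilon-\ell_i(w)\lesssim\varepsilon\qquad(i\in P).$$

This proves the first assertion.

The map $(\ell_i)_{i\in P}$ has finite rank. So there is $v\in X$ with $\|v\|\lesssim\varepsilon$ and $\ell_i(w+v)=0$ for $i\in P$. After adding a large fixed multiple of $\varepsilon e$ to $v$, we also have $\ell_i(v)\le-2\varepsilon$ for $i\notin P$. For small $\varepsilon$ it follows that $\|v\|\le1$ and that $g_i(v)\le-\varepsilon$ for $i\notin P$.

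Put $w'=\beta\theta(w+v)$ with a small constant $\beta\le1/2$. For $i\in P$,

$$g_i(w')=\beta^2\theta^2\|B_i(w+v)\|^2\le\theta^2\varepsilon.$$

For $i\notin P$, convexity gives

$$g_i(w')\le\beta\theta\big(g_i(w)+g_i(v)\big)\le-\beta\theta\big(\varepsilon-g_i(w)\big)\le0.$$

Thus $w'\in\Lambda(\theta^2\varepsilon)$. Taking the supremum over $w$ gives (9). ♦

## 3. MODULUS OF WELLPOSEDNESS

Let $\Psi$ be the class of positive, concave, nondecreasing functions on $(0,1]$.

**Theorem 1.** *If (6) holds, then exactly one of the following is true:*

*(i) $\omega(\varepsilon)\asymp\varepsilon$;*

*(ii) $\omega(\varepsilon)\asymp\varepsilon^{1/2}$;*

*(iii) $\omega(\varepsilon)\asymp\psi(\varepsilon)^{1/4}$ for some $\psi\in\Psi$.*

*In particular, if $\liminf_{\varepsilon\to0}\varepsilon^{-1/4}\omega(\varepsilon)=0$, then $\omega(\varepsilon)\lesssim\varepsilon^{1/2}$.*

**Proof:** We use Lemmas 2 and 3. If $\varnothing$ is determining, (i) holds. If $P$ is determining and $\varnothing$ is not, (ii) holds. If no set is determining, (iii) holds with $\psi=1$.

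In the remaining case, every determining set contains an index outside $P$. Since $s_i\asymp\varepsilon$ on $P$ and all $s_i\ge\varepsilon$, we have $\omega^4\asymp\varphi$, where

$$\varphi=\min_{K\text{ determining}}\ \max_{i\in K\setminus P}s_i^2.$$

This function is nondecreasing. By (9), $\varphi(\delta)/\delta\ge\beta^2\varphi(\varepsilon)/\varepsilon$ for $\delta\le\varepsilon\le\varepsilon_0$. Hence the concave nondecreasing function

$$\psi(\varepsilon)=\inf_{0<\delta\le\varepsilon_0}(1+\varepsilon/\delta)\varphi(\delta)$$

satisfies $\beta^2\varphi\le\psi\le2\varphi$ on $(0,\varepsilon_0]$. This gives (iii).

Every $\psi\in\Psi$ satisfies $\psi(\varepsilon)\ge\varepsilon\psi(1)$. So the three cases exclude one another, and the last assertion follows. ♦

Cases (i) and (ii) occur under (3) and (4). Take $A=B=C=\mathrm{Id}$, $r_1=r_2=1$ and $\|f\|=2$, with $H=\mathbb R$ and $H=\mathbb R^2$ respectively.

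If (6) holds and $R(A)$ is closed, a rate slower than $\varepsilon^{1/4}$ requires at least two ellipsoids. Indeed, let $m=1$. If $I=\varnothing$, then $\ell_0=0$ and $\{0\}$ is determining, so (ii) holds. If $I=\{1\}$, then $\ell_1$ vanishes on $\operatorname{Ker}A$, since otherwise some solution would satisfy the constraint strictly. For ε-optimal $u_*+w$, (7) then gives $\|B_1w\|^2\le-\ell_1(w)\lesssim\|Aw\|\le\varepsilon^{1/2}$. By (6), $\omega\lesssim\varepsilon^{1/4}$.

The next example shows that the gap between (ii) and (iii) disappears if the middle condition of (3) is dropped.

**Example 1.** Fix $0<\alpha<1$. In $l_2$ put

$$Q=\operatorname{diag}(2^{-\nu})_{\nu\ge1},\qquad W=(\mathrm{Id}-Q^2)^{1/2},\qquad b=(2^{-\alpha\nu})_{\nu\ge1}.$$

For $u=(y,k)\in\mathbb R\oplus l_2$, let

$$Au=y,\qquad Bu=Qk+yb,\qquad Cu=WQk-yW^{-1}b,$$

and take $f=0$, $r_1=r_2=1$. Then $R(A)$ is closed and $\operatorname{Ker}A\cap\operatorname{Ker}B=\{0\}$. We claim that $\omega(\varepsilon)\asymp\varepsilon^{1/(4-2\alpha)}$. These exponents fill the interval $(1/4,1/2)$.

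With $x=Qk$, the constraints read

$$\|x\|^2+2y\langle b,x\rangle+y^2\|b\|^2\le1,\qquad\|x\|^2-\|Qx\|^2-2y\langle b,x\rangle+y^2\|W^{-1}b\|^2\le1,$$

and $U_*=\{(0,k):\|Qk\|\le1\}$.

Let $u\in U$ with $|y|\le1$, and put $v=\|x\|^2-1$, $q=\|Qx\|$. If $v\le0$, then $d(u,U_*)=|y|$. Suppose $v>0$. Adding the constraints gives $v\le q^2/2$. Since $|x_\nu|\le\min(1+\|b\|,2^\nu q)$, we have $|\langle b,x\rangle|\le cq^\alpha$, and the first constraint gives $v\le2c|y|q^\alpha$. For $\tau=v/q^2$,

$$\|Q(k-\tau Qx)\|^2\le\|x\|^2-2\tau q^2+\tau^2q^2\le1.$$

Consequently

$$d(u,U_*)\le|y|+v/q\lesssim|y|+\min(q,|y|q^{\alpha-1})\lesssim|y|^{1/(2-\alpha)}.$$

As $J(u)=y^2$, this is the upper bound.

For the lower bound, let $x$ have the single nonzero coordinate $x_\nu=(1+4^{-\nu-1})^{1/2}$, and let $y=-2^{-(2-\alpha)\nu}/4$. The left sides of both constraints equal $1-4^{-\nu}(1/4+o(1))$, so $u\in U$ for large $\nu$. Moreover, $d(u,U_*)\ge2^\nu(x_\nu-1)\ge 2^{-\nu}/9$. Monotonicity of $\omega$ completes the proof. ♦

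## 4. THE CONTROL PROBLEM

Problem (2) is problem (1) in $H=L_2$, with $Au=x(T)$, $B=\mathrm{Id}$, $Cu=x$ and $f=z$. The operator $A$ is nonzero and has finite rank, so (3) holds. The operator $C$ is compact, and

$$\operatorname{Ker}C=\{w:Dw=0\text{ a.e.}\}\subseteq\operatorname{Ker}A.$$

In particular, $C$ has infinite rank.

For $p$ in the Sobolev space $H^1=H^1(0,T;\mathbb R^n)$, integration by parts gives

$$D^\top p=A^*p(T)-C^*(p'+M^\top p).\tag{10}$$

The map $p\mapsto(p(T),\,p'+M^\top p)$ is an isomorphism of $H^1$ onto $\mathbb R^n\oplus L_2$.

**Definition.** A control $\bar u\ne0$ is *singular* if $\bar u\perp\operatorname{Ker}C$ and $C^*C\bar u=A^*a$ for some $a\in\mathbb R^n$. The data $(z,r_1,r_2)$ are *singular* if there are a singular control $\bar u$ and a number $\lambda\ge0$ with

$$\|\bar u\|\le r_1,\qquad\|C\bar u\|=r_2,\qquad A^*(z-A\bar u)=\lambda C^*C\bar u.$$

By (10), the equation $C^*C\bar u=A^*a$ means that, for $x=C\bar u$, there is $p\in H^1$ with $p(T)=a$ and

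$$p'=-M^\top p+x,\qquad D^\top p=0\quad\text{a.e.}\tag{11}$$

Every singular control gives singular data for each $\lambda\ge0$ and each $r_1\ge\|\bar u\|$: take $z=x(T)+\lambda p(T)$ and $r_2=\|x\|$.

The rate is governed by the function

$$\Phi(\eta)=\inf_{p\in H^1}\big(\|\bar u-D^\top p\|^2+\eta\|p\|_{H^1}\big).$$

For $\eta\le1$ we have $\Phi(\eta)\ge\eta\Phi(1)$, and $\Phi(1)>0$. If $\bar u\in R(A^*)$, then $\Phi(\eta)\asymp\eta$ by (10).

**Theorem 2.** *The following holds for problem (2).*

*(i) If the data are not singular, then $\omega\asymp\varepsilon^{1/2}$ or $\omega\asymp\varepsilon^{1/4}$.*

*(ii) If the data are singular and $\|\bar u\|<r_1$, the problem is illposed.*

*(iii) If the data are singular and $\|\bar u\|=r_1$, then $U_*=\{\bar u\}\subseteq\Gamma_1$. For $\bar u\in R(A^*)$ the conclusion of (i) holds. For $\bar u\notin R(A^*)$,*

$$\omega(\varepsilon)^2\asymp\Phi(\eta),\qquad\text{where }\ \eta=\begin{cases}\varepsilon^{1/2},&\lambda>0,\\ \varepsilon^{1/4},&\lambda=0.\end{cases}\tag{12}$$

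**Proof:** If $I=\varnothing$, then $\ell_0=0$ and $\{0\}$ is determining, so $\omega\asymp\varepsilon^{1/2}$. If $I\ne\varnothing$, then $X$ is infinite-dimensional, so $\varnothing$ is not determining and $\omega\gtrsim\varepsilon^{1/2}$. By Theorem 1, the conclusion of (i) therefore follows whenever $\omega\lesssim\varepsilon^{1/4}$.

(i) We may assume $I\ne\varnothing$. We claim that

$$\alpha_1u_*+\alpha_2C^*Cu_*=A^*a\tag{13}$$

for some $a$ and some $\alpha_1>0$, $\alpha_2\ge0$, with $\alpha_i=0$ for $i\notin I$.

The Kuhn–Tucker theorem gives $A^*(z-Au_*)=\lambda_1u_*+\lambda_2C^*Cu_*$, with nonnegative multipliers supported in $I$. If $\lambda_1>0$, the claim holds. Suppose $\lambda_1=0$. By the definition of $I$, no $w\in\operatorname{Ker}A$ has $\ell_i(w)<0$ for all $i\in I$. Separation then gives (13) with a nonzero nonnegative pair $(\alpha_1,\alpha_2)$ supported in $I$. If $\alpha_1$ were zero, the projection of $u_*$ on $(\operatorname{Ker}C)^\perp$ would make the data singular, with $\lambda=\lambda_2$. This proves the claim.

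For ε-optimal $u_*+w$ we have $\sum_{i\in I}\alpha_ig_i(w)\le0$. By (13) and (7), $\alpha_1\|w\|^2\le-2\langle a,Aw\rangle\lesssim\varepsilon^{1/2}$, as required.

(ii) Let the data be singular, with $C^*C\bar u=A^*a$. For every $w$,

$$\|C(\bar u+w)\|^2-r_2^2=2\langle a,Aw\rangle+\|Cw\|^2,\qquad J(\bar u+w)-J(\bar u)=|Aw|^2-2\lambda\langle a,Aw\rangle.\tag{14}$$

If $\bar u+w\in U$, it follows that

$$\|Cw\|^2\le-2\langle a,Aw\rangle,\qquad J(\bar u+w)-J(\bar u)\ge|Aw|^2+\lambda\|Cw\|^2.\tag{15}$$

Hence $U_*=(\bar u+\operatorname{Ker}C)\cap U$.

If $\|\bar u\|<r_1$, then $I=\{2\}$. The operators $A$ and $C$ are compact on the infinite-dimensional space $X$, so no set is determining. Thus $\omega\asymp1$.

(iii) Since $\bar u\perp\operatorname{Ker}C$ and $\|\bar u\|=r_1$, we have $U_*=\{\bar u\}$. Let $\bar u+w$ be ε-optimal. Then $\|w\|^2\le-2\langle\bar u,w\rangle$. If $\bar u\in R(A^*)$, this and (7) give $\omega\lesssim\varepsilon^{1/4}$.

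Suppose $\bar u\notin R(A^*)$, and put $S=(A,C)$. By (10),

$$\Phi(\eta)\asymp\Phi_1(\eta):=\min_y\big(\|\bar u-S^*y\|^2+2\eta\|y\|\big).$$

By (15), $\|Sw\|\lesssim\eta$ in both cases of (12). For every $y$,

$$\|w\|^2\le2\|\bar u-S^*y\|\,\|w\|+2\|y\|\,\|Sw\|.$$

Hence $\|w\|^2\le4\|\bar u-S^*y\|^2+4\|y\|\,\|Sw\|$, and so $\omega^2\lesssim\Phi_1(\eta)$.

For the lower bound, note that $I=\{1,2\}$ and $X=H$. By compactness of $A$ and $C$, a set is determining exactly when it contains $1$. Lemma 2 gives $\omega^2\asymp s_1$.

Let $y$ attain $\Phi_1(\eta)$, and now put $w=S^*y-\bar u$. The optimality condition for $y$ gives $\|Sw\|\le\eta$ and $\langle Sw,y\rangle=-\eta\|y\|$. Therefore

$$g_1(w)=2\langle\bar u,w\rangle+\|w\|^2=-\Phi_1(\eta).$$

Also $\|w\|\le\|\bar u\|$. Since $\bar u\notin R(A^*)$, the map $v\mapsto(Av,\langle\bar u,v\rangle)$ is onto $R(A)\oplus\mathbb R$. So we can choose $v$ with

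$$A(w+v)=-\eta^2A\bar u,\qquad\langle\bar u,v\rangle=-\eta,\qquad\|v\|\lesssim\eta.$$

Then $g_1(v)\le0$ for small $\eta$. Put $w'=\beta(w+v)$ with a small constant $\beta\le 1/2$, so that $\|w'\|\le1$. Using (14), the identity $\langle a,A\bar u\rangle=r_2^2$ and convexity of $g_1$, we obtain

$$\begin{aligned}g_0(w')&=\beta^2\eta^4|A\bar u|^2+2\lambda\beta\eta^2r_2^2\le\varepsilon,\\ g_2(w')&=-2\beta\eta^2r_2^2+O(\beta^2\eta^2)\le0,\\ g_1(w')&\le-\beta\Phi_1(\eta).\end{aligned}$$

Thus $w'\in\Lambda(\varepsilon)$ and $s_1(\varepsilon)\ge\beta\Phi_1(\eta)$. ♦

**Remark.** Singular controls require $n\ge2$. Indeed, (11) gives $\langle p,x\rangle'=|x|^2$. Let $t_1$ be the essential supremum of $\{t:D(t)\ne0\}$. If $n=1$, then $p(t_1)=0$ by continuity. So $x$ vanishes on $[0,t_1]$, and hence on $[0,T]$.

In dimension two, a singular control can be prescribed. We take $T=1$ and consider the systems

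$$x_1'=d(t)u,\qquad x_2'=\mu(t)x_1.\tag{16}$$

For them the infimum defining $\Phi$ runs over scalar functions:

$$\Phi(\eta)=\inf_{q\in H^1}\big(\|\bar u-dq\|^2+\eta\|q\|_{H^1}\big).\tag{17}$$

**Lemma 4.** *Let $d,\bar u\in C^\infty[0,1]$, where $\bar u\ne0$ and $\bar u=0$ almost everywhere on $\{d=0\}$. Then there is $\mu\in C^\infty[0,1]$ such that $\bar u$ is a singular control of (16).*

**Proof:** Put $\xi(t)=\int_0^td(s)\bar u(s)\,ds$, and solve

$$\pi''=\xi^2/\pi,\qquad\pi(0)=1,\quad\pi'(0)=0.$$

The solution exists on $[0,1]$, because $\pi\ge1$ and $0\le\pi''\le\xi^2$. Let $\mu=\xi/\pi$. The trajectory of $\bar u$ is $x=(\xi,\pi')$, and $p=(0,\pi)$ satisfies (11). The assumption on zeros gives $\bar u\perp\operatorname{Ker}C$. ♦

**Example 2.** Let $l>k\ge0$ be integers, and consider

$$x_1'=t^ku,\qquad x_2'=t^lx_1.\tag{18}$$

Let $\pi''=t^{2l}\pi$, $\pi(0)=1$, $\pi'(0)=0$. The calculation above, with $\xi=t^l\pi$, shows that $\bar u=t^{-k}(t^l\pi)'$ is singular. This control is analytic and has order $l-k-1$ at $t=0$.

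For $k=0$ and $l=1$ we have $R(A^*)=\operatorname{span}\{1,t^2\}$, while $\bar u=1+\frac5{12}t^4+\cdots$. Thus $\bar u\notin R(A^*)$, and $\Phi(\eta)\asymp\eta$ by (17). By Theorem 2, suitable data give $\omega\asymp\varepsilon^{1/4}$, $\omega\asymp\varepsilon^{1/8}$, or an illposed problem. ♦

## 5. SMOOTH, ANALYTIC AND CONSTANT COEFFICIENTS

We first show that case (iii) of Theorem 1 cannot be narrowed.

**Theorem 3.** *Let $\psi\in\Psi$ and $\psi(0+)=0$. There is a problem (2) for a system (16) with $C^\infty$ coefficients that satisfies (3) and (4) and has $\omega(\varepsilon)\asymp\psi(\varepsilon)^{1/4}$. Its solution is unique and belongs to $C^\infty[0,1]$.*

**Proof:** Put $\varphi(\eta)=\psi(\eta^2)^{1/2}$. This function is continuous and nondecreasing, $\varphi(0+)=0$, and $\varphi(\eta)/\eta$ is nonincreasing. If this quotient is bounded, then $\psi\asymp\varepsilon$ and Example 2 applies.

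Suppose that $\varphi(\eta)/\eta\to\infty$ as $\eta\to0$. It suffices to find $d$ and $\bar u$ as in Lemma 4 with $\Phi\asymp\varphi$. Then $\bar u\notin R(A^*)$, and Theorem 2(iii) with $\lambda=1$ gives the result.

Starting from $\eta_1=1$, define $a_\nu,b_\nu>0$ and $\eta_{\nu+1}<\eta_\nu$ by

$$a_\nu^2=\varphi(\eta_\nu),\qquad b_\nu=\frac{\varphi(\eta_\nu)}{\eta_\nu},\qquad\min\Big(\frac{a_\nu^2}{a_{\nu+1}^2},\frac{b_{\nu+1}}{b_\nu}\Big)=2.$$

This is possible by continuity, and $\eta_{\nu+1}\le\eta_\nu/4$. For $\eta_{\nu+1}\le\eta\le\eta_\nu$ we have

$$\max(a_{\nu+1}^2,\eta b_\nu)\le\varphi(\eta)\le\min(a_\nu^2,\eta b_{\nu+1})\le2\max(a_{\nu+1}^2,\eta b_\nu).\tag{19}$$

Choose an even function $\zeta$ and an odd function $\chi$ in $C_0^\infty(-\frac12,\frac12)$ with $\int\zeta^2\chi^2=1$. Transplant them by an affine change of variable to the interval $(\frac1{\nu+1},\frac1\nu)$, whose length we denote by $h_\nu$. Call the results $\zeta_\nu$ and $\chi_\nu$. The functions $e_\nu=h_\nu^{-1/2}\zeta_\nu\chi_\nu$ are orthonormal. Put

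$$d=\sum_\nu\frac{a_\nu}{b_\nu h_\nu}\zeta_\nu,\qquad\bar u=\sum_\nu a_\nu e_\nu.$$

The numbers $a_\nu$ and $a_\nu/b_\nu$ decrease at least geometrically, while $h_\nu^{-1}=\nu(\nu+1)$. So both series converge in $C^\infty[0,1]$. Also, $\bar u$ vanishes wherever $d$ does.

Fix $\eta\in[\eta_{\nu+1},\eta_\nu]$. We have $a_ie_i=dq_i$, where $q_i=b_ih_i^{1/2}\chi_i$ and $\|q_i\|_{H^1}\le cb_i$. Taking $q=q_1+\dots+q_\nu$ in (17) gives

$$\Phi(\eta)\le2a_{\nu+1}^2+2c\eta b_\nu.$$

In the other direction, $de_i$ has mean zero. Its compactly supported primitive has $L_2$ norm at most $ca_i/b_i$. Integrating by parts, we get for every $q\in H^1$

$$a_i=\langle\bar u,e_i\rangle\le\|\bar u-dq\|+c\,\frac{a_i}{b_i}\|q'\|.$$

Hence $\Phi(\eta)\ge c'\min(a_i^2,\eta b_i)$ for every $i$, with $c'>0$ independent of $i$. The choices $i=\nu$ and $i=\nu+1$ give $\Phi(\eta)\ge c'\max(\eta b_\nu,a_{\nu+1}^2)$. By (19), $\Phi\asymp\varphi$. ♦

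Theorems 1 and 3, the two examples after Theorem 1, and Theorem 3 of [1] now give the classification announced in the Introduction.

**Corollary.** *Up to $\asymp$, the moduli of the problems (1) with $m=2$ that satisfy (3) and (4) are exactly $\varepsilon$, $\varepsilon^{1/2}$ and $\psi(\varepsilon)^{1/4}$, where $\psi\in\Psi$ and $\psi(0+)=0$.*

For analytic coefficients, $\Phi$ can be computed from orders of zeros.

**Lemma 5.** *Let $d$ and $\bar u$ be analytic scalar functions on $[0,T]$, neither identically zero, and define $\Phi$ by (17). Then $\Phi(\eta)\asymp\eta^{2\gamma}$. Here $\gamma=1/2$ if $\bar u/d$ has no pole in $[0,T]$. Otherwise*

$$\gamma=\min\frac{2j+1}{2j+2k+3},\tag{20}$$

*where the minimum is over the poles, and $j<k$ are the orders of $\bar u$ and $d$ at the pole.*

**Proof:** We always have $\Phi(\eta)\gtrsim\eta$. If there is no pole, the choice $q=\bar u/d$ gives the reverse bound.

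Otherwise, assign to each pole $t_0$ the number $h=\eta^{2/(2j+2k+3)}$, so that $h^{2j+1}=\eta h^{j-k-1/2}$. Obtain $q$ from $\bar u/d$ by multiplying, at each pole, by a rescaled smooth cutoff that equals $0$ for $|t-t_0|\le h$ and $1$ for $|t-t_0|\ge2h$. Then

$$\|\bar u-dq\|^2\lesssim\sum h^{2j+1},\qquad\|q\|_{H^1}\lesssim\sum h^{j-k-1/2},$$

with sums over the poles. This proves the upper bound.

For the lower bound, fix a pole, and let $\Delta\subset[0,T]$ be one of the intervals $t_0\pm[h,2h]$. On $\Delta$,

$$\bar u/d=c(t-t_0)^{j-k}(1+O(h)),\qquad c\ne0.$$

Since $j\ne k$, the distance in $L_2(\Delta)$ from $\bar u/d$ to the constants has order $h^{j-k+1/2}$. By the Poincaré inequality, every $q\in H^1$ therefore satisfies

$$h^{j-k+1/2}\lesssim h^{-k}\|\bar u-dq\|+h\|q'\|.$$

So either $\|\bar u-dq\|^2\gtrsim h^{2j+1}$ or $\eta\|q'\|\gtrsim h^{2j+1}$. ♦

**Theorem 4.** *Let $M$ and $D$ be analytic on the closed interval $[0,T]$. If problem (2) is wellposed, then $\omega(\varepsilon)\asymp\varepsilon^\kappa$ for some $\kappa$ in the set $\mathcal E$ defined by (5). Every $\kappa\in\mathcal E$ occurs for one of the systems (18).*

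**Proof:** By Theorem 2, only the case (12) needs attention.

Rellich's theorem [12, Ch. II, §6] states that a real symmetric matrix depending analytically on a real parameter has an analytic orthonormal basis of eigenvectors. Let $V_\nu(t)$ be such a basis for $D^\top D$. The vectors $DV_\nu$ are mutually orthogonal. Discard those that vanish identically. Each of the others has finitely many zeros in $[0,T]$. Dividing it by a polynomial and normalizing, we write $DV_\nu=d_\nu E_\nu$, with analytic $d_\nu\not\equiv0$ and analytic orthonormal $E_\nu$. Thus

$$D=\sum_\nu d_\nu E_\nu V_\nu^\top.$$

Let $E$ be the matrix with columns $E_\nu$. Since $\bar u\perp\operatorname{Ker}C$, we have $\bar u=\sum u_\nu V_\nu$, summed over the retained indices. Then $x'=Mx+Ey$, where $y_\nu=d_\nu u_\nu$.

We show that the $u_\nu$ are analytic. By (11), $E^\top p=0$. Put $G=E^\top M^\top-(E')^\top$. Differentiating $E^\top p=0$ once, and then again, gives

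$$E^\top x=Gp,\qquad y=G'p+G(x-M^\top p)-(E')^\top x-E^\top Mx.\tag{21}$$

So $(x,p)$ solves a linear differential system with analytic coefficients, and $y$ is analytic. Each $u_\nu=y_\nu/d_\nu$ is meromorphic and square integrable, hence analytic on $[0,T]$.

The map $p\mapsto E^\top p$ is bounded between the spaces $H^1$ and has the bounded right inverse $q\mapsto Eq$. Therefore $\Phi$ is equivalent to the sum of the functions (17) formed with the pairs $(u_\nu,d_\nu)$. By Lemma 5, $\Phi\asymp\eta^{2\gamma}$, where either $\gamma=1/2$ or $\gamma=a/b$ with $a,b$ odd and $0<2a<b$. By (12), $\kappa$ equals $\gamma/2$ or $\gamma/4$. So $\kappa\in\mathcal E$.

It remains to realize the exponents. The choice $z=0$ gives $I=\varnothing$ and $\kappa=1/2$. Example 2 gives $1/4$ and $1/8$. Given odd $a,b$ with $0<2a<b$, define integers $j,k$ by

$$2j+1=3a,\qquad2j+2k+3=3b.$$

Then $2(k-j)=3(b-2a)-1>0$. For system (18) with $l=j+k+1$, the quotient $\bar u/d$ has its only pole at $0$, and (20) gives $\gamma=a/b$. Since $\gamma<1/2$, we have $\bar u\notin R(A^*)$. Taking $\lambda=1$ and $\lambda=0$ in (12) gives $a/(2b)$ and $a/(4b)$. ♦

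For instance, the system $x_1'=tu$, $x_2'=t^2x_1$ has the exact exponents $1/10$ and $1/20$ for suitable data.

**Theorem 5.** *Let $M$ and $D$ be constant.*

*(i) Problem (2) is wellposed for all $z,r_1,r_2$ if and only if*

$$\operatorname{rank}[D,MD,M^2D]=\operatorname{rank}[D,MD].\tag{22}$$

*(ii) Whenever the problem is wellposed, $\omega(\varepsilon)\asymp\varepsilon^\kappa$ with $\kappa\in\{1/2,1/4,1/8\}$.*

*(iii) For the system $x_1'=u$, $x_2'=x_1$, $x_3'=x_2$, all three exponents occur, and so does illposedness.*

**Proof:** (i) By Theorem 2, the problem is wellposed for all data exactly when there is no singular control. We take $E$ constant, with columns forming an orthonormal basis of $R(D)$. Then (11) and (21) give $E^\top x=E^\top M^\top p$ and

$$x'=Mx+Ey,\qquad p'=x-M^\top p,\qquad y=E^\top M^\top(x-M^\top p)-E^\top Mx.\tag{23}$$

Put $Y=R(D)+R(MD)$. Condition (22) says that $MY\subseteq Y$.

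Suppose (22) holds, and let a trajectory $x$ satisfy (11) with some $p$. From $E^\top p(0)=0$ and $E^\top M^\top p(0)=E^\top x(0)=0$ we get $p(0)\in Y^\perp$. This subspace is invariant under $M^\top$. So the pair $(0,e^{-tM^\top}p(0))$ also solves (23), with the same initial value. Hence $x=0$, and there is no singular control.

Suppose (22) fails. Choose $p_0\in Y^\perp$ with $E^\top(M^\top)^2p_0\ne0$, and solve (23) with $x(0)=0$, $p(0)=p_0$. Then $(E^\top p)''=0$, and both $E^\top p$ and its derivative vanish at $0$. So (11) holds. Moreover $y(0)\ne0$, so $x\not\equiv0$. The pointwise least-norm solution of $D\bar u=Ey$ is a singular control.

(ii) The functions $d_\nu$ in the proof of Theorem 4 are now nonzero constants. There are no poles, so $\Phi\asymp\eta$, and Theorem 2 applies.

(iii) Condition (22) fails, so a singular control $\bar u$ exists. Equations (11) read

$$p_1=0,\qquad p_2=x_1,\qquad p_2'+p_3=x_2,\qquad p_3'=x_3.$$

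They imply $x_3^{(4)}-x_3''+x_3=0$, which has no nonzero polynomial solution. Hence $\bar u=x_3'''$ is not a polynomial. All elements of $R(A^*)$ are polynomials, so $\bar u\notin R(A^*)$. Theorem 2 now gives the exponents $1/4$ and $1/8$, as well as illposed data. The choice $z=0$ gives $1/2$. ♦
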